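# Exact Identified Sets for Generalized Causal Sensitivity Analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

Causal sensitivity analysis asks which causal effects remain possible when unobserved confounding is present but limited. The generalized marginal sensitivity model (GMSM) of Frauen, Melnychuk and Feuerriegel poses this question for general treatments and mediators, and their main theorem bounds the interventional distribution function. In this paper, we determine the full set of compatible interventional distributions. With mediators, we show that the existing bounds are invalid, because independent confounders can interact in the treatment assignment. We give the exact set and closed-form sharp bounds for one mediator, and for any number of mediators if the treatment is continuous or sufficiently rare. These results cover all binary and continuous treatments and the standard models for categorical treatments. With a binary treatment and arbitrarily many mediators, computing the sharp bound is #P-hard. Without mediators, we obtain the exact set for every GMSM, with no sharpness condition.

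## 1 Introduction

Observational studies rarely record every common cause of treatment and outcome. A sensitivity analysis therefore limits the strength of the missing confounders and reports all causal effects that are still compatible with the data. The reported bounds should be *valid*, so that they contain the truth, and *sharp*, so that they cannot be narrowed.

The marginal sensitivity model (MSM) [2] is a standard choice for binary treatments. Frauen, Melnychuk and Feuerriegel [1] extend it to the GMSM, in which each mediator and the outcome has its own unobserved confounder. Their Theorem 1 bounds the interventional CDF by reweighting the observed distribution with two weights. It asserts validity in general and sharpness under a condition on the propensity score. Sharpness for time-varying confounders is left open.

Two features of the model do not enter that formula. First, the treatment is a collider between the confounders. Given the treatment, a mediator can thus reveal information about the confounder of the outcome, which widens the identified set. Second, the constraints for different treatment values are linked, because treatment probabilities sum to one. This narrows the identified set.

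**Contributions:** We account for both features, without changing the model.

1. With mediators, we derive the exact identified set and closed-form sharp bounds (Theorem 1). For the MSM and for continuous treatments, the bounds of [1] fail for every nondegenerate observed distribution (Corollary 1).
2. Without mediators, we remove the sharpness condition (Theorem 2). This also gives sharp bounds for the longitudinal model of [1] when covariates do not respond to treatment (Corollary 2).
3. We obtain sharp bounds for monotone functionals (Corollary 3) and for path-specific effects of continuous treatments (Theorem 3).
4. We prove that the general problem is #P-hard (Theorem 4).

## 2 Related work

**Sharp bounds without mediators:** Dorn and Guo [3] derived sharp MSM bounds for average effects. Masten, Poirier and Ren [4] give sharp CDF bounds for binary treatments under general propensity constraints, and the binary case of our Theorem 2 recovers these bounds. Related results cover linear estimands [5], continuous treatments [6], numerical bounds for other sensitivity models [7], and longitudinal models [8, 9].

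**Sensitivity analysis with mediators:** The closest work is [1], whose bounds are reused for causal fairness in [10]. Another line of work relaxes mediator–outcome unconfoundedness [11, 12], which the GMSM maintains. For finite variables, sharp bounds can be written as polynomial programs [13], but this does not give formulas.

**Tools:** Our reduction is a variant of the response-function idea of Balke and Pearl [14], and we place unidentified mass at the ends of the outcome range as in Manski [15]. Lemma 3 is the classical construction for cores of convex games [16]. We also use Strassen's theorem [17]. Gopalan, Nisan and Roughgarden [18] proved that it is #P-hard to decide whether an event can have prescribed conditional probabilities given each of several independent fair bits. The first step of our hardness proof adapts their argument to biased bits.

**Research gap:** We know of no earlier sharp bounds for the GMSM that allow the confounders to be dependent given the treatment, as the model itself does.

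## 3 The generalized marginal sensitivity model

**Notation:** Everything is conditional on observed covariates $\mathbf X=\mathbf x$, which we suppress. The treatment $A$ has law $\nu$. We write $(W_1,\dots,W_{\ell+1})=(M_1,\dots,M_\ell,Y)$ and $\bar W_j=(W_1,\dots,W_j)$. Each mediator has a known range in $\mathbb N$, and the outcome has a known Borel range in $\mathbb R$. All spaces are standard Borel. Inequalities between measures hold on every measurable set. As in [1], the observed law $\mathbb P(\cdot\mid b)$ of $\bar W_{\ell+1}$ is specified for every treatment value $b$.

### 3.1 Problem setup

**Definition 1 (GMSM [1]).** A GMSM is given by measurable functions $0<s_j^-(b)\le1\le s_j^+(b)<\infty$. A structural causal model (SCM) is *compatible* with it if the following hold.

1. $W_j=f_j(A,\bar W_{j-1},U_j)$, where $U_1,\dots,U_{\ell+1}$ are independent with joint law $\mu$.
2. Given $U=u$, the treatment has law $r(b,u)\,\nu(db)$. For each $b$, the law of $U$ given $A=b$ is the probability measure $\mu_b=r(b,\cdot)\mu$, and it induces $\mathbb P(\cdot\mid b)$.
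3. For all $j$ and $b$, the marginal laws of $U_j$ satisfy
$$s_j^-(b)\,\mu^{U_j}\le\mu_b^{U_j}\le s_j^+(b)\,\mu^{U_j}.\tag{1}$$

The noise of $W_j$ is absorbed into $U_j$, which does not affect (1). Independence expresses the assumption of [1] that there is no confounding among the mediators and the outcome.

With $\pi_b=\nu(\{b\})$ and $\Gamma_j\ge1$, the MSM for discrete treatments has
$$1/s_j^+(b)=\pi_b+(1-\pi_b)/\Gamma_j,\qquad 1/s_j^-(b)=\pi_b+\Gamma_j(1-\pi_b).$$
The continuous model (CMSM) and the longitudinal model (LMSM) have $s_j^\pm=\Gamma_j^{\pm1}$.

### 3.2 The identified set

Fix a treatment $a$ with $\pi=\nu(\{a\})<1$, so that $\pi=0$ for continuous treatments. Fix a target $W=W_{k+1}$ with range $\mathcal W$, and mediator values $\bar m=(m_1,\dots,m_k)$. We omit the index $k+1$ from sensitivity bounds. Put
$$\rho_i=\mathbb P(m_i\mid\bar m_{i-1},a),\qquad \rho=\rho_1\cdots\rho_k,$$
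and assume $\rho>0$. Let $P$ be the observed law of $W$ given $(\bar m,a)$, with CDF $F$.

By independence, the interventional law $\mathbb P(W\in\cdot\mid\bar m,do(a))$ is the law $G$ of $f_{k+1}(a,\bar m,U_{k+1})$ under $\mu$. This is also the representation used in the proofs of [1]. The *identified set* $\mathcal I$ consists of the laws $G$ of all compatible SCMs.

We call a function $T$ the *sharp envelope* if
$$\min_{G\in\mathcal I}G((-\infty,w])=T(F(w)),\qquad \max_{G\in\mathcal I}G((-\infty,w])=1-T(1-F(w))$$
whenever $\mathcal W$ meets both $(-\infty,w]$ and $(w,\infty)$. In this notation, Theorem 1 of [1] proposes the envelope
$$T^\circ(p)=\max\Big\{\frac p{s^+(a)},\ 1-\frac{1-p}{s^-(a)}\Big\}.\tag{2}$$
We write $\operatorname{core}(T)$ for the set of probability measures $G$ on $\mathcal W$ with $G(E)\ge T(P(E))$ for every Borel set $E$.

### 3.3 Effective sensitivity bounds

Since $\mu=\pi\mu_a+\int_{b\ne a}\mu_b\,\nu(db)$, the constraints at $b\neq a$ also restrict $\mu_a$. Hence (1) holds at $a$ with the bounds
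$$\sigma_j^+=\min\Big\{s_j^+(a),\,1+\frac1\pi\int_{b\ne a}(1-s_j^-)\,d\nu\Big\},\qquad
\sigma_j^-=\max\Big\{s_j^-(a),\,1-\frac1\pi\int_{b\ne a}(s_j^+-1)\,d\nu\Big\}.$$
For $\pi=0$, we set $\sigma_j^\pm=s_j^\pm(a)$. In all cases, $\pi\sigma_j^+<1$.

**Definition 2.** The GMSM is *poolable* at $a$ if $(1-\pi\sigma_j^\pm)/(1-\pi)\in[s_j^-(b),s_j^+(b)]$ for both signs, all $j$ and all $b\ne a$.

Poolability lets us treat all other treatment values as a single one. It holds for the standard models.

**Lemma 1.** *The GMSM is poolable at $a$ if (i) $\pi=0$, or (ii) it is the MSM, or (iii) $s_j^\pm(b)$ is constant over $b\ne a$. Case (iii) includes the CMSM and every GMSM with a binary treatment. In cases (i) and (ii), $\sigma_j^\pm=s_j^\pm(a)$.*

*Proof.* See Appendix A.

## 4 Exact bounds under the GMSM

### 4.1 Identifying interventional distributions

We start with an example that shows why mediators require new bounds.

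**Example 1.** Let $U_1\sim\mathrm{Ber}(1/2)$ and $U_2\sim\mathrm{Ber}(3/4)$ be independent. Set $M=U_1$ and $Y=U_2$, and let $\mathbb P(A=1\mid U_1,U_2)$ be as follows.

| | $U_2=0$ | $U_2=1$ |
|---|---|---|
| $U_1=0$ | $0$ | $2/3$ |
| $U_1=1$ | $1$ | $1/3$ |

Then $\mathbb P(A=1\mid U_1)=\mathbb P(A=1\mid U_2)=1/2$, so the MSM holds for every $\Gamma\ge1$. However,
$$\mathbb P(Y\le0\mid M=1,A=1)=\tfrac12,\qquad \mathbb P(Y\le0\mid M=1,do(A=1))=\tfrac14 .$$
The lower bound (2) equals $(1+\Gamma)/(4\Gamma)>1/4$, so it is violated for every $\Gamma$. For fixed $\Gamma$, the violation persists if we move the table slightly towards $1/2$, so it is not caused by the entries $0$ and $1$.

The proof in [1] obtains $P$ from the law of $U_{k+1}$ given $A=a$. The relevant law also conditions on $\bar M_k=\bar m$, and (1) does not bound that law.

Some information survives. If the mediators take the value $\bar m$, we observe the response of interest, and this happens for a fraction $\rho$ of the treated. This gives the envelope
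$$L(p)=\max\Big\{\frac{\rho p}{\sigma^+},\ 1-\frac{1-\rho p}{\sigma^-}\Big\}.$$
Further restrictions arise because the propensity score is at most one. They depend on the unknown number $\beta=\mathbb P(\bar m\mid do(a))$. Put
$$\gamma^\pm=1-\pi\sigma^\pm,\qquad e_0=\pi\rho p,\qquad e^-=\pi\rho(1-p),\qquad e^+=e^-+\pi(\sigma^+-1),$$
and define
$$T_\beta(p)=\max\Big\{L(p),\ \frac{e_0}\beta,\ 1-\frac{e^-}{\beta-\gamma^-},\ 1-\frac{e^+}{\beta-\gamma^+}\Big\}.\tag{3}$$
Here and in (4), a term with a nonpositive denominator is omitted. For one mediator, $\beta$ lies between
$$\beta^-=\max\Big\{\frac\rho{\sigma_1^+},\,1-\frac{1-\rho}{\sigma_1^-}\Big\}\quad\text{and}\quad\beta^+=\min\Big\{\frac\rho{\sigma_1^-},\,1-\frac{1-\rho}{\sigma_1^+}\Big\}.$$

**Theorem 1 (With mediators).** *Let $0<\rho<1$.*

*(i) For every GMSM, $\mathcal I\subseteq\operatorname{core}(L)$. If $k=1$, then $\mathcal I\subseteq\bigcup_{\beta\in[\beta^-,\beta^+]}\operatorname{core}(T_\beta)$.*

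*Now let the GMSM be poolable at $a$.*

*(ii) If $k=1$, then $\mathcal I=\bigcup_{\beta\in[\beta^-,\beta^+]}\operatorname{core}(T_\beta)$. With $c^\pm=\gamma^\pm+e^\pm+e_0$, the sharp envelope is*
$$T^*(p)=\max_{\circ\in\{-,+\}}\ \max\Big\{L(p),\ \frac{e_0}{\beta^+},\ 1-\frac{e^\circ}{\beta^--\gamma^\circ},\ \frac{2e_0}{c^\circ+\sqrt{(c^\circ)^2-4e_0\gamma^\circ}}\Big\}.\tag{4}$$

*(iii) For every $k$, $\operatorname{core}(T_\rho)\subseteq\mathcal I$. Let $d_i=\rho_1\cdots\rho_{i-1}(1-\rho_i)$. If*
$$\pi\sigma^+\le\max\Big\{\min(\rho,1-\rho),\ (1-\rho)\prod_{i=1}^k(1-d_i)\Big\},\tag{5}$$
*then $\mathcal I=\operatorname{core}(L)$ and the sharp envelope is $L$. In particular, this holds for every continuous treatment.*

*Proof.* See Appendix B.

Condition (5) need not deteriorate as $k$ grows. If $\rho$ and all $d_i$ are at most $1/2$, its right side is at least $1/8$, because $1-d_i\ge4^{-d_i}$ and $\sum_id_i\le1$.

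Theorem 1 implies that Example 1 is typical.

**Corollary 1.** *Consider the MSM with any sensitivity parameters, or any GMSM with a continuous treatment. If $0<\rho<1$ and $0<F(w)<1$, then some compatible SCM has $G((-\infty,w])<T^\circ(F(w))$.*

*Proof.* See Appendix B.

Without mediators, (2) is valid, but the other treatment values can make it unattainable. Treatment $b$ can under-represent an event of probability $\theta$ by at most
$$h_b(\theta)=\min\{(1-s^-(b))\,\theta,\ (s^+(b)-1)(1-\theta)\}.$$
Any excess at $a$ must be balanced by such deficits. We therefore define
$$H(\theta)=\int_{b\ne a}h_b(\theta)\,\nu(db),\qquad \Psi(\theta)=\theta+\min\{h_a(1-\theta),\,H(\theta)/\pi\},$$
where $H/\pi$ is omitted if $\pi=0$.

**Theorem 2 (Without mediators).** *Let $k=0$, or more generally $\rho=1$. For every GMSM, $\Psi$ is an increasing bijection of $[0,1]$, the identified set is $\mathcal I=\operatorname{core}(\Psi^{-1})$, and the sharp envelope is $\Psi^{-1}\ge T^\circ$. If $s^-(a)<1<s^+(a)$, then $\Psi^{-1}=T^\circ$ if and only if*
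$$\pi(s^+(a)-1)\theta_0\le H(\theta_0),\qquad\text{where }\ \theta_0=\frac{1-s^-(a)}{s^+(a)-s^-(a)}.\tag{6}$$

*Proof.* See Appendix B.

For $s^\pm=\Gamma^{\pm1}$, condition (6) reads $\pi\le1/(1+\Gamma)$. The sharpness condition $\pi\le1/\Gamma$ of [1] is therefore not sufficient.

Theorem 2 also applies to time-varying confounders. In the LMSM, the confounder at time $t$ is drawn from a kernel that may depend on all earlier confounders and treatments. An intervention leaves these kernels unchanged. Given the history, $A_t$ has a density $r_t$ with respect to its observed law given $\bar A_{t-1}$, and the constraint is $\Gamma^{-1}\le\prod_tr_t\le\Gamma$. This is the factorization used in [1, Appendix C.3], with the covariate path held fixed.

**Corollary 2 (LMSM).** *Let $\pi$ be the probability of the treatment sequence $a$. Under the LMSM, $\mathcal I=\{G:\sigma^-G\le P\le\sigma^+G\}$, where $\sigma^\pm=\Gamma^{\pm1}$ if $\pi=0$, and otherwise*
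$$\sigma^+=\min\Big\{\Gamma,\frac{1-(1-\pi)/\Gamma}\pi\Big\},\qquad \sigma^-=\max\Big\{\frac1\Gamma,\frac{1-(1-\pi)\Gamma}\pi\Big\}.$$
*The sharp envelope is (2) with $\sigma^\pm$ in place of $s^\pm(a)$.*

*Proof.* See Appendix B.

### 4.2 Bounding causal effects

A functional $\mathcal D$ is *monotone* if it respects first-order stochastic dominance, as means and quantiles do. Suppose that $\mathcal W$ has a largest element $\bar w$. Let $G^T$ be the law whose CDF is $T(F(w))$ for $w<\bar w$ and $1$ at $\bar w$.

**Corollary 3.** *For monotone $\mathcal D$, the sharp upper bound $\sup_{G\in\mathcal I}\mathcal D(G)$ equals $\sup_{\beta\in[\beta^-,\beta^+]}\mathcal D(G^{T_\beta})$ in the setting of Theorem 1(ii). It equals $\mathcal D(G^L)$ under poolability and (5), and $\mathcal D(G^{\Psi^{-1}})$ in the setting of Theorem 2.*

*Proof.* See Appendix C.

Lower bounds follow by reflection. Path-specific effects involve several interventional laws at once. Given treatments $a_1,\dots,a_{\ell+1}$, let $G_{j,m}$ be the law of $f_j(a_j,m,U_j)$, where $m$ is a mediator history of length $j-1$. The effects studied in [1] are
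$$\sum_{\bar m_\ell}\mathcal D(G_{\ell+1,\bar m_\ell})\prod_{j=1}^\ell G_{j,\bar m_{j-1}}(\{m_j\}).\tag{7}$$
Let $P_j$ be the observed law of $\bar W_j$ given $A=a_j$.

**Theorem 3 (Joint identified set).** *If a compatible SCM induces $(G_{j,m})_{j,m}$, then there are probability measures $J_1,\dots,J_{\ell+1}$ with*
$$s_j^-(a_j)J_j\le P_j\le s_j^+(a_j)J_j\quad\text{and}\quad G_{j,m}\ge J_j(\{m\}\times\cdot)\quad\text{for all }j,m.\tag{8}$$
*For continuous treatments, the converse holds as well.*

*Proof.* See Appendix C.

For continuous treatments, optimizing (7) subject to (8) thus gives sharp bounds. For example, take one mediator, the outcome range $[0,1]$, and the mean. Placing the free mass of each $G_{2,m}$ at $0$ or at $1$ yields the sharp bounds
$$\inf_{J_1,J_2}\sum_mJ_1(m)\int y\,J_2(m,dy)\qquad\text{and}\qquad 1-\inf_{J_1,J_2}\sum_mJ_1(m)\int(1-y)\,J_2(m,dy).$$
Even for $s_j^\pm=1$, they are $1-\sum_m\mathbb P(m\mid a_1)\mathbb P(m\mid a_2)$ apart.

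### 4.3 Computing the bounds

Theorem 1 gives only inner and outer sets when a frequent treatment is followed by several mediators. Unless every problem in #P can be solved in polynomial time, no efficient exact procedure covers this case in general.

**Theorem 4.** *Consider the MSM with rational parameters and with the number of mediators as part of the input. Deciding whether the sharp lower bound on $\mathbb P(Y\le0\mid\bar m,do(a))$ is at most a given rational number is #P-hard under polynomial-time Turing reductions. This holds even if all observed variables are binary and mutually independent.*

*Proof.* See Appendix D.

## 5 Numerical illustration

Let $A$, $M$ and $Y$ be independent fair coins, and use the MSM with $\Gamma_1=\Gamma_2=\Gamma$. The table shows bounds on $\mathbb P(Y\le0\mid M=1,do(A=1))$, evaluated exactly from (2) and (4).

| $\Gamma$ | Interval of [1] | Sharp interval |
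|---|---|---|
| 1 | $[1/2,\ 1/2]$ | $[1/4,\ 3/4]$ |
| 2 | $[3/8,\ 5/8]$ | $[1/5,\ 4/5]$ |
| 3 | $[1/3,\ 2/3]$ | $[3/16,\ 13/16]$ |

## 6 Discussion

**Assumptions:** With mediators, $\Gamma=1$ does not imply unconfoundedness. It only makes each confounder separately independent of the treatment. The bounds (2) become valid if the confounders are also independent given $A=a$, or if (1) is imposed on the law of $U_{k+1}$ given $(\bar m,a)$. In both cases, pushing the constraint forward gives $s^-(a)G\le P\le s^+(a)G$. These are additional assumptions and need their own justification.

**Continuous treatments:** For $\pi=0$, our constructions use the pointwise convention of Definition 1. Theorem 1(iii) shows that the same formula holds for treatment values of small positive probability.

**Limitations:** With mediators, we prove only outer bounds for models that are not poolable, and for path-specific effects of discrete treatments. Corollary 2 does not cover observed covariates that respond to earlier treatments. Theorem 4 does not exclude efficient approximation. We do not study estimation.

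**Conclusion:** The identified set under the GMSM depends on interactions between confounders and on the constraints at other treatment values. Accounting for both gives valid and sharp bounds in closed form for the most common settings.

## References

[1] D. Frauen, V. Melnychuk, S. Feuerriegel. Sharp bounds for generalized causal sensitivity analysis. NeurIPS 2023. arXiv:2305.16988.

[2] Z. Tan. A distributional approach for causal inference using propensity scores. JASA, 2006.

[3] J. Dorn, K. Guo. Sharp sensitivity analysis for inverse propensity weighting via quantile balancing. JASA, 2023.

[4] M. Masten, A. Poirier, M. Ren. A general approach to relaxing unconfoundedness. arXiv:2501.15400.

[5] J. Dorn, L. Yap. Sensitivity analysis for linear estimators. arXiv:2309.06305.

[6] A. Jesson et al. Scalable sensitivity and uncertainty analyses for causal-effect estimates of continuous-valued interventions. NeurIPS 2022.

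[7] D. Frauen et al. A neural framework for generalized causal sensitivity analysis. ICLR 2024.

[8] M. Bonvini, E. Kennedy, V. Ventura, L. Wasserman. Sensitivity analysis for marginal structural models. arXiv:2210.04681.

[9] Z. Tan. Sensitivity models and bounds under sequential unmeasured confounding in longitudinal studies. arXiv:2308.15725.

[10] M. Schröder, D. Frauen, S. Feuerriegel. Causal fairness under unobserved confounding: a neural sensitivity framework. ICLR 2024.

[11] P. Ding, T. VanderWeele. Sharp sensitivity bounds for mediation under unmeasured mediator-outcome confounding. Biometrika, 2016.

[12] Y. Ohnishi, F. Li. Sensitivity analysis for causal mediation: bridge score, sharp sensitivity bounds, and calibration. arXiv:2605.18724.

[13] G. Duarte et al. An automated approach to causal inference in discrete settings. JASA, 2024.

[14] A. Balke, J. Pearl. Bounds on treatment effects from studies with imperfect compliance. JASA, 1997.

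[15] C. Manski. Nonparametric bounds on treatment effects. American Economic Review, 1990.

[16] L. Shapley. Cores of convex games. International Journal of Game Theory, 1971.

[17] V. Strassen. The existence of probability measures with given marginals. Annals of Mathematical Statistics, 1965.

[18] P. Gopalan, N. Nisan, T. Roughgarden. Public projects, Boolean functions, and the borders of Border's theorem. arXiv:1504.07687.

[19] M. Grötschel, L. Lovász, A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

## Appendix A: Auxiliary results

### A.1 Proof of Lemma 1

Cases (i) and (iii) follow directly from the definition of $\sigma_j^\pm$. For the MSM, $\pi\le1-\pi_b$ gives
$$1\ge\frac{1-\pi s_j^+(a)}{1-\pi}=\frac1{1+(\Gamma_j-1)\pi}\ge s_j^-(b),\qquad
1\le\frac{1-\pi s_j^-(a)}{1-\pi}=\frac1{1-(1-\Gamma_j^{-1})\pi}\le s_j^+(b).$$
Integrating over $b\ne a$ shows that $\sigma_j^\pm=s_j^\pm(a)$. The same inequalities then give poolability. ∎

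### A.2 Reduction to one bit per mediator

Let $(Z_1,\dots,Z_k,V)$ be the coordinates of $\{0,1\}^k\times\mathcal W$. A subscript $j\le k+1$ on a measure denotes its $j$-th marginal. A probability measure $Q$ *fits the data* if
$$Q(Z_1=\dots=Z_i=1)=\rho_1\cdots\rho_i\quad(i\le k),\qquad Q(Z=\mathbf 1,V\in\cdot)=\rho P.$$
A *certificate* for $G$ consists of a product measure $\Pi=\bigotimes_i\mathrm{Ber}(\beta_i)\otimes G$ and a measure $Q\ll\Pi$ that fits the data and satisfies
$$\pi Q\le\Pi,\qquad \sigma_j^-\Pi_j\le Q_j\le\sigma_j^+\Pi_j\quad(j\le k+1).$$

**Lemma 2.**

*(a) Every $G\in\mathcal I$ has a certificate.*

*(b) Let $\Pi$ be a product measure as above, and let $r(b,z,v)\ge0$ be measurable with $\int r(b,z,v)\,\nu(db)=1$. Suppose that each $Q^b=r(b,\cdot)\Pi$ is a probability measure with $s_j^-(b)\Pi_j\le Q^b_j\le s_j^+(b)\Pi_j$, and that $Q^a$ fits the data. Then $G\in\mathcal I$.*

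*(c) Under poolability, every $G$ with a certificate belongs to $\mathcal I$.*

*Proof.* (a) In a compatible SCM, set $Z_i=\mathbb 1\{f_i(a,\bar m_{i-1},U_i)=m_i\}$ and $V=f_{k+1}(a,\bar m,U_{k+1})$. Let $\Pi$ and $Q$ be their laws under $\mu$ and $\mu_a$. Independence makes $\Pi$ a product measure. When $A=a$, we have $\bar M_i=\bar m_i$ exactly if $Z_1=\dots=Z_i=1$, and $W=V$ if $Z=\mathbf 1$. Thus $Q$ fits the data. The remaining conditions follow from $\mu_a\ll\mu$, $\pi\mu_a\le\mu$ and Section 3.3.

(b) Let $(Z,V)\sim\Pi$, and let $N_1,\dots,N_{\ell+1}$ be independent uniform variables. Put $U_i=(Z_i,N_i)$ for $i\le k$, $U_{k+1}=(V,N_{k+1})$, and $U_j=N_j$ for later $j$. Assign the treatment using $r$. Each $f_j$ uses $N_j$ to draw from the observed conditional law of $W_j$ given the treatment and the history, with two exceptions.

- At $(a,\bar m_{i-1})$ with $i\le k$, it returns $m_i$ if $Z_i=1$. Otherwise, it draws from the observed law conditioned additionally on $M_i\ne m_i$. If $\rho_i=1$, the second case has $Q^a$-probability zero and any value will do.
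- At $(a,\bar m)$, the function $f_{k+1}$ returns $V$.

The noises stay independent and uniform under every $\mu_b$. Hence (1) holds, and the observed law is reproduced for $b\ne a$. It is reproduced for $b=a$ because $Q^a$ fits the data. The interventional law is that of $V$, namely $G$.

(c) Choose a version $\varphi$ of $dQ/d\Pi$ with $0\le\pi\varphi\le1$. Apply (b) with $r(a,\cdot)=\varphi$ and $r(b,\cdot)=(1-\pi\varphi)/(1-\pi)$ for $b\ne a$. Definition 2 gives the marginal constraints at $b\neq a$. ∎

### A.3 Extremal elements of a core

**Lemma 3.** *Let $T:[0,1]\to[0,1]$ be continuous, convex and nondecreasing, with $T(0)=0$. There is a measure $G_T$ on $\mathcal W$ with distribution function $T\circ F$ such that $G_T+(1-T(1))\delta_y\in\operatorname{core}(T)$ for every $y\in\mathcal W$. If $\mathcal W$ meets both $(-\infty,w]$ and $(w,\infty)$, then the minimum and maximum of $G((-\infty,w])$ over $\operatorname{core}(T)$ are $T(F(w))$ and $1-T(1-F(w))$.*

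*Proof.* Let $G_T$ be the image of $T'(t)\,dt$ under the quantile function $F^{-1}$. The set $S=\{t:F^{-1}(t)\in E\}$ has length $P(E)$. Since $T'$ is nondecreasing,
$$G_T(E)=\int_ST'(t)\,dt\ge T(P(E)),$$
with equality for $E=(-\infty,w]$. Taking $y>w$ attains the minimum. For the maximum, use $T'(1-t)\,dt$, the event $(w,\infty)$ and a point $y\le w$. ∎

## Appendix B: Proofs of the GMSM bounds

### B.1 Proof of Theorem 1

The main step is to solve for the unobserved part of a certificate.

**Lemma 4.** *Let $0<\beta<1$. Then $G\in\operatorname{core}(T_\beta)$ if and only if there are functions $g,g_0\ge0$ that satisfy, $G$-almost everywhere,*
$$gG=\rho P,\qquad\int g_0\,dG=1-\rho,\qquad\sigma^-\le g+g_0\le\sigma^+,\tag{9}$$
$$\pi g\le\beta,\qquad\pi g_0\le1-\beta.\tag{10}$$
*Moreover, $G\in\operatorname{core}(L)$ if and only if (9) alone can be satisfied.*

*Proof.* Write $\theta=G(E)$ and $p=P(E)$. The inequality $\theta\ge T_\beta(p)$ is equivalent to the system
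$$\begin{aligned}
&\text{(a)}\ \ \rho p\le\sigma^+\theta,\qquad\text{(b)}\ \ \sigma^-(1-\theta)\le1-\rho p,\qquad\text{(c)}\ \ \pi\rho p\le\beta\theta,\\
&\text{(d)}\ \ \pi\sigma^-(1-\theta)\le\pi\rho(1-p)+(1-\beta)(1-\theta),\\
&\text{(e)}\ \ \pi(1-\sigma^+\theta)\le\pi\rho(1-p)+(1-\beta)(1-\theta).
\end{aligned}$$
Indeed, (d) and (e) rearrange to $(\beta-\gamma^-)(1-\theta)\le e^-$ and $(\beta-\gamma^+)(1-\theta)\le e^+$. Each holds automatically if its first factor is nonpositive.

*Necessity.* Assume (9) and (10), and let $q=\int_{E^c}(g+g_0)\,dG$. By (9),
$$\max\{1-\sigma^+\theta,\ \sigma^-(1-\theta)\}\le q\le1-\rho p .$$
This gives (a) and (b). By (10), $\pi q\le\pi\rho(1-p)+(1-\beta)(1-\theta)$, which gives (d) and (e). Integrating $\pi g\le\beta$ over $E$ gives (c).

*Sufficiency.* Assume (a)–(e) for all $E$. By (a), the density $g=\rho\,dP/dG$ exists and is at most $\sigma^+$. By (c), $\pi g\le\beta$. By (d) applied to complements, $\pi(\sigma^--g)\le1-\beta$. Consequently,
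$$\underline g:=(\sigma^--g)_+\ \le\ \overline g:=\min\{\sigma^+-g,\ (1-\beta)/\pi\},$$
where $(1-\beta)/0=\infty$.

Inequality (b) for $E=\{g\ge\sigma^-\}$ gives
$$\int\underline g\,dG=\sigma^-(1-\theta)-\rho(1-p)\le1-\rho .$$
If $\pi>0$, inequality (e) for $E=\{\sigma^+-g\le(1-\beta)/\pi\}$ gives
$$\int\overline g\,dG=\sigma^+\theta-\rho p+(1-\beta)(1-\theta)/\pi\ge1-\rho .$$
If $\pi=0$, then $\int\overline g\,dG=\sigma^+-\rho\ge1-\rho$. Some convex combination $g_0$ of $\underline g$ and $\overline g$ therefore has integral $1-\rho$. It satisfies (9) and (10).

The statement about $L$ follows from the same argument with $\pi$ replaced by $0$ and $\sigma^\pm$ held fixed. ∎

**Validity of the bounds.** Let $G\in\mathcal I$ and take a certificate. The $G$-densities $g$ and $g_0$ of $Q(Z=\mathbf 1,V\in\cdot)$ and $Q(Z\ne\mathbf 1,V\in\cdot)$ satisfy (9). Hence $G\in\operatorname{core}(L)$.

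For $k=1$, the constraint on the first marginal reads
$$\sigma_1^-\beta\le\rho\le\sigma_1^+\beta,\qquad\sigma_1^-(1-\beta)\le1-\rho\le\sigma_1^+(1-\beta).$$
This is equivalent to $\beta\in[\beta^-,\beta^+]$. The interval contains $\rho$ and lies in $(0,1)\cap[\pi\rho,1-\pi(1-\rho)]$. The constraint $\pi Q\le\Pi$ is (10). Thus, for $k=1$, a certificate is the same as a number $\beta\in[\beta^-,\beta^+]$ together with a solution of (9) and (10). Lemma 4 now proves (i).

**Sharpness of the bounds.** The last observation and Lemma 2(c) give the set equality in (ii).

For (iii), take a solution of (9) and (10) with $\beta=\rho$. Set $\beta_i=\rho_i$, and let $dQ/d\Pi$ equal $g/\rho$ on $\{Z=\mathbf 1\}$ and $g_0/(1-\rho)$ elsewhere. Then $Z$ has the same law under $Q$ and $\Pi$, and $V$ has law $(g+g_0)G$ under $Q$. This is a certificate, so $\operatorname{core}(T_\rho)\subseteq\mathcal I$.

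Next, let $G\in\operatorname{core}(L)$ and take a solution of (9). If $\pi\sigma^+\le\min(\rho,1-\rho)$, then (10) holds with $\beta=\rho$, so $G\in\mathcal I$. In the other case of (5), set $\beta_i=1-d_i$. Let $Q$ place the measure $gG$ on the pattern $Z=\mathbf 1$, and the measure $d_ig_0G/(1-\rho)$ on the pattern whose only zero is at position $i$. Since $1-\sum_{j\le i}d_j=\rho_1\cdots\rho_i$, this measure fits the data. It has $Q_i=\Pi_i$ for $i\le k$ and $Q_{k+1}=(g+g_0)G$. Finally,
$$\frac{dQ}{d\Pi}\le\frac{\sigma^+}{(1-\rho)\prod_i(1-d_i)},$$
so $\pi Q\le\Pi$. This is again a certificate, and $\mathcal I=\operatorname{core}(L)$.

**The envelopes.** The functions $L$ and $T_\beta$ are maxima of nondecreasing affine functions. For $\pi\rho\le\beta\le1-\pi(1-\rho)$, inequalities (a)–(e) hold at $p=\theta=0$ and at $p=\theta=1$. Both functions thus vanish at $0$ and map into $[0,1]$, so Lemma 3 applies. The sharp envelope is $L$ under (5), and it is $\min_{\beta\in[\beta^-,\beta^+]}T_\beta$ in (ii).

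To evaluate this minimum, fix $p$ and $\theta\in[L(p),1]$. Inequality (c) is a lower bound on $\beta$, while (d) and (e) become more restrictive as $\beta$ grows. It therefore suffices to test $\beta=\max\{\beta^-,e_0/\theta\}$, where $e_0/\theta=0$ if $e_0=0$. This value is feasible exactly if, for both signs,
$$e_0\le\beta^+\theta,\qquad(\beta^--\gamma^\pm)(1-\theta)\le e^\pm,\qquad\gamma^\pm\theta^2-c^\pm\theta+e_0\le0 .$$
The quadratic is convex. It equals $e_0\ge0$ at $0$ and $-e^\pm\le0$ at $1$. On $[0,1]$, the last condition therefore says that $\theta$ is at least the smaller root. The smallest feasible $\theta$ is (4). ∎

### B.2 Proof of Corollary 1

By Lemma 1, the model is poolable and $\sigma^\pm=s^\pm(a)$. By Theorem 1(iii) and Lemma 3, it suffices to show $T_\rho(p)<T^\circ(p)$ for $0<p<1$.

Set $\beta=\rho$. At $\theta=p/\sigma^+$, inequalities (a) and (c) are strict, because $\rho<1$ and $\pi\sigma^+<1$. Inequality (e) has slack $(1-\rho)(1-\theta-\pi(1-p))>0$. At $\theta=1-(1-p)/\sigma^-$, inequality (b) is strict, and (d) has slack $(1-\rho)(1-p)(1/\sigma^--\pi)>0$. Hence every term of (3) is strictly below one of the two terms of (2). ∎

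### B.3 Proof of Theorem 2

The function $\Psi$ is continuous and concave, with $\Psi(0)=0$ and $\Psi(1)=1$. Also,
$$\Psi(\theta)\le\theta+h_a(1-\theta)=\min\{s^+(a)\theta,\ 1-s^-(a)(1-\theta)\}=(T^\circ)^{-1}(\theta).$$
Thus $\Psi(\theta)<1$ for $\theta<1$, and concavity makes $\Psi$ strictly increasing. Its inverse is convex and at least $T^\circ$. Equality holds exactly if the concave function $H$ dominates the tent function $\pi h_a(1-\cdot)$. Both vanish at $0$ and $1$, so it suffices to compare them at the peak $\theta_0$. This is (6).

By Lemma 3, it remains to show that $G\in\mathcal I$ if and only if $P(E)\le\Psi(G(E))$ for all $E$.

**Validity of the bounds.** Let $Q^b$ be the law of $V=f_{k+1}(a,\bar m,U_{k+1})$ under $\mu_b$. Since $\rho=1$, we have $Q^a=P$. Put $\theta=G(E)$. Applying (1) to $E$ and $E^c$ gives
$$-h_b(\theta)\le Q^b(E)-\theta\le h_b(1-\theta).$$
Hence $P(E)-\theta\le h_a(1-\theta)$, and
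$$\pi(P(E)-\theta)=\int_{b\ne a}(\theta-Q^b(E))\,\nu(db)\le H(\theta).$$

**Sharpness of the bounds.** Suppose that $P(E)\le\Psi(G(E))$ for all $E$. Then $\varphi=dP/dG$ exists and can be chosen in $[s^-(a),s^+(a)]$. We apply Lemma 2(b) with all $\beta_i=1$ and $r(a,v)=\varphi(v)$. If $\pi=0$, take $r(b,v)=1$ for $b\ne a$.

Let $\pi>0$, and define $\zeta=\pi(\varphi-1)$ and $\eta(t)=\int_{b\ne a}h_b'(t)\,\nu(db)$. Since $\int_0^1|h_b'|\,dt\le2$, Fubini's theorem gives $\int_0^\theta\eta\,dt=H(\theta)$. In particular, $\int_0^1\eta\,dt=0=\int\zeta\,dG$. For $c\in\mathbb R$, take $E=\{\zeta>c\}$ and $\theta=G(E)$. Then
$$\int(\zeta-c)_+\,dG=\pi(P(E)-\theta)-c\theta\le H(\theta)-c\theta\le\int_0^1(\eta-c)_+\,dt .$$

Strassen's theorem [17] states that integrable real random variables $X_1,X_2$ with equal means and $\mathbb E(X_1-c)_+\le\mathbb E(X_2-c)_+$ for all $c$ can be coupled so that $\mathbb E[X_2\mid X_1]=X_1$. Draw $V\sim G$. Next, draw $X_2$ from this coupling given $X_1=\zeta(V)$. Finally, draw $R$ from the uniform law on $[0,1]$ conditioned on $\eta(R)=X_2$. Then $R$ is uniform and $\mathbb E[\eta(R)\mid V]=\zeta(V)$. Define
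$$r(b,v)=1-\mathbb E[h_b'(R)\mid V=v]\qquad(b\ne a).$$

This function lies in $[s^-(b),s^+(b)]$, because $1-s^+(b)\le h_b'\le1-s^-(b)$. Its $G$-integral is $1$, because $h_b(0)=h_b(1)=0$. Moreover, for $G$-almost every $v$,
$$\int r(b,v)\,\nu(db)=\pi\varphi(v)+1-\pi-\zeta(v)=1 .$$
Set $r(\cdot,v)=1$ on the exceptional null set. Lemma 2(b) gives $G\in\mathcal I$. ∎

### B.4 Proof of Corollary 2

Write each time-varying confounder as a function of the past and an independent uniform noise. Let $U$ collect these noises and the outcome noise. Given $U$, the treatment sequence has $\nu$-density $r(b,U)=\prod_tr_t$, evaluated along the confounder path that $U$ generates under $b$. This is an SCM in the sense of Definition 1 with $\ell=0$ and $s^\pm=\Gamma^{\pm1}$. It has the same observational and interventional laws.

Conversely, take an SCM constructed in B.3, for which $r\in[\Gamma^{-1},\Gamma]$ everywhere. Use its $U$ as the confounder at the first time point. Put $R_0=1$ and $R_t(\bar b_t,u)=\int r(b,u)\,\nu(db\mid\bar b_t)$. Then $r_t=R_t/R_{t-1}$ is a conditional density for $A_t$, and $\prod_tr_t=r$. Hence the two models have the same identified set.

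For constant $s^\pm$, direct substitution gives $\Psi(\theta)=\min\{\sigma^+\theta,\,1-\sigma^-(1-\theta)\}$. Theorem 2 completes the proof. ∎

## Appendix C: Proofs for causal effects

### C.1 Proof of Corollary 3

By Lemma 3 with $y=\bar w$, we have $G^T\in\operatorname{core}(T)$. The CDF of every element of $\operatorname{core}(T)$ is at least that of $G^T$. Thus $G^T$ maximizes $\mathcal D$ over $\operatorname{core}(T)$, and the claim follows from Theorems 1 and 2. ∎

### C.2 Proof of Theorem 3

**Validity.** Let $\varphi_j=d\mu_{a_j}^{U_j}/d\mu^{U_j}$, which lies in $[s_j^-(a_j),s_j^+(a_j)]$. Define
$$J_j(C)=\mathbb E\big[\mathbb 1\{\bar W_j\in C\}/\varphi_j(U_j)\mid A=a_j\big].$$
This is a probability measure that satisfies the first part of (8). Moreover,
$$J_j(\{m\}\times E)\le\mathbb E\big[\mathbb 1\{f_j(a_j,m,U_j)\in E\}/\varphi_j(U_j)\mid A=a_j\big]=G_{j,m}(E).$$

**Sharpness.** Under $\mu$, let $U_j=(S_j,N_j)$ with $S_j\sim J_j$ and $N_j$ uniform, all independent. For $b\ne a_j$, the function $f_j(b,m,\cdot)$ uses $N_j$ to draw from the observed conditional law. For $b=a_j$, it returns the last coordinate of $S_j$ if the other coordinates equal $m$. Otherwise, it uses $N_j$ to draw from the normalized remainder $G_{j,m}-J_j(\{m\}\times\cdot)$, and returns any value if the remainder is zero. This induces the laws $G_{j,m}$.

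For each $b$, we construct $\mu_b$ by drawing $U_1,U_2,\dots$ in order and computing $W_1,W_2,\dots$ along the way.

- If $a_j\ne b$, draw $U_j$ from $\mu^{U_j}$, independently of the past.
- If $a_j=b$, draw $w$ from the observed law of $W_j$ given $(\bar W_{j-1},b)$. Set $S_j=(\bar W_{j-1},w)$ and draw $N_j$ independently.

By induction, $\bar W_j$ has its observed law given $b$. The marginal of $U_j$ is either $\mu^{U_j}$ or $P_j\otimes\mathrm{Unif}$, so (1) holds. Mediators are discrete, so the realized history almost surely has positive probability. Together with $P_j\ll J_j$, this shows that each conditional law of $U_j$ is absolutely continuous with respect to $\mu^{U_j}$. Hence $r(b,\cdot)=d\mu_b/d\mu$ exists. It equals $1$ outside the $\nu$-null set $\{a_1,\dots,a_{\ell+1}\}$, so it integrates to one over $b$. The SCM is compatible. ∎

## Appendix D: Proof of Theorem 4

**Step 1: A hard covering problem.** Let $\xi_1,\dots,\xi_n$ be independent $\mathrm{Ber}(\varepsilon)$ variables with rational $0<\varepsilon\le1/(4n)$. Let $K$ be the polytope of all $(\delta,\tau)\in[0,1]^{n+1}$ for which some $\chi:\{0,1\}^n\to[0,1]$ satisfies
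$$\mathbb E\chi(\xi)\le\delta,\qquad\mathbb E[\chi(\xi)\xi_i]\ge\tau_i\quad(i\le n).\tag{11}$$
Taking $\chi=\mathbb 1\{\xi\ne0\}$ shows that $K$ contains $[1/4,1]\times[0,\varepsilon]^n$. Following the approach of [18], we show that membership in $K$ is #P-hard.

We use the following result [19, Section 4.3]. Suppose that a convex body is given by a membership oracle, a ball inside it and a ball containing it. Then the maximum of a rational linear function over the body can be approximated within $2^{-q}$ in oracle time polynomial in $q$ and the input size.

Take $\varepsilon=1/(4n)$. For nonnegative integers $w_i$ and $t$, optimizing $\chi$ pointwise gives
$$\max_K\Big(\sum_iw_i\tau_i-t\delta\Big)=\mathbb E\Big(\sum_iw_i\xi_i-t\Big)_+=:\Phi(t).$$
This is an integer multiple of $(4n)^{-n}$, so a membership oracle determines it exactly. For $t\ge1$, it therefore also determines
$$\Phi(t-1)-2\Phi(t)+\Phi(t+1)=\mathbb P\Big(\sum_iw_i\xi_i=t\Big).$$
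Consider a subset-sum instance with positive integers $v_i$ and target $1\le t_0<C:=1+\sum_iv_i$. For $w_i=v_i+C$ and $t=t_0+jC$, this probability is $\varepsilon^j(1-\varepsilon)^{n-j}$ times the number of solutions of size $j$. Since counting subset-sum solutions is #P-hard, so is membership in $K$.

Some membership queries are trivial. The answer is no if some $\tau_i>\min(\delta,\varepsilon)$, and otherwise yes if $\delta\ge1/4$ or $\tau=0$. Coordinates with $\tau_i=0$ can be removed by averaging $\chi$ over them. We may thus assume $0<\tau_i\le\delta<1/4$ for all $i$.

**Step 2: The causal instance.** Put $\pi=1-\delta$, $\lambda=(1-\varepsilon)^{n+1}$, and
$$\omega_0=\varepsilon(1-\delta),\qquad\omega_i=\varepsilon(1-\varepsilon)^i\quad(1\le i\le n),\qquad\omega_*=\lambda-\delta(1-\varepsilon).$$
These numbers sum to $\pi$, and they are positive because $(1-\varepsilon)^n\ge3/4$.

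Let $A,M_0,\dots,M_n,Y$ be independent binary variables, with $\mathbb P(A=a)=\pi$ and $Y$ fair. Choose the mediator probabilities so that $\omega_i$ is the probability that $A=a$ and $M_i$ is the first mediator equal to zero. With $\bar m=\mathbf 1$, we have $\pi\rho=\omega_*$ and $\rho_0=1-\varepsilon$.

By Lemmas 1 and 2, it suffices to consider certificates. We describe one by $\Pi$ and by $\psi=1-\pi\,dQ/d\Pi\in[0,1]$, the probability of the other treatment. A marginal MSM constraint with parameter $\Gamma$ says that the conditional $\Pi$-mean of $\psi$, given the corresponding coordinate, lies between
$$\delta^-(\Gamma)=\frac\delta{\delta+\Gamma(1-\delta)}\quad\text{and}\quad\delta^+(\Gamma)=\frac{\Gamma\delta}{\Gamma\delta+1-\delta}.$$
Since $\delta\le1/2$, we have $\delta^+(\Gamma)-\delta\ge\delta-\delta^-(\Gamma)$.

Set $\Gamma_0=1$, define $\Gamma_i\ge1$ by $\delta^-(\Gamma_i)=\tau_i$, and set $\Gamma_Y=2/\varepsilon$. All numbers are rational and of polynomial size. Let $\theta=G(\{0\})$ and $\theta_*=\omega_*/(2\lambda)<1/2$. We claim that the sharp lower bound on $\theta$ is at most $\theta_*$ if and only if $(\delta,\tau)\in K$.

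**Step 3: A certificate gives a cover.** Certificates form a compact set here, so the lower bound is attained. Take a certificate with $\theta\le\theta_*$. The choice $\Gamma_0=1$ forces $\beta_0=1-\varepsilon$ and $\mathbb E_\Pi[\psi\mid Z_0]=\delta$. Hence
$$\Pi(Z=\mathbf 1)=\omega_*+\mathbb E_\Pi[\psi;Z=\mathbf 1]\le\omega_*+\mathbb E_\Pi[\psi;Z_0=1]=\lambda .$$
On the other hand, $\pi Q\le\Pi$ gives $\theta\,\Pi(Z=\mathbf 1)\ge\omega_*/2=\theta_*\lambda$. Equality must therefore hold above, so $\psi=0$ almost surely on $\{Z_0=1,Z\ne\mathbf 1\}$.

It follows that, under $\Pi$, the first zero is at position $i\ge1$ with probability $\omega_i$. By induction, $\beta_i=1-\varepsilon$ for all $i$. Put $\xi_i=1-Z_i$ and $\chi(\xi)=\mathbb E_\Pi[\psi\mid Z_0=0,\xi]$. Then $\mathbb E\chi=\delta$ and
$$\mathbb E[\chi\xi_i]=\mathbb E_\Pi[\psi;Z_i=0]/\varepsilon=\mathbb E_\Pi[\psi\mid Z_i=0]\ge\tau_i .$$
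Thus $(\delta,\tau)\in K$.

**Step 4: A cover gives a certificate.** Let $\chi$ satisfy (11). Mixing it with the constant $1$, we may assume $\mathbb E\chi=\delta$. Take all $\beta_i=1-\varepsilon$ and $\theta=\theta_*$. With $\xi_i=1-Z_i$, define
$$\psi=\begin{cases}\chi(\xi),&Z_0=0,\\[2pt] \dfrac{\delta(1-\varepsilon)}{\lambda(1-\theta_*)},&Z=\mathbf 1\text{ and }V=1,\\[6pt] 0,&\text{otherwise.}\end{cases}$$
We have $\lambda\theta_*=\omega_*/2$ and $\lambda(1-\theta_*)=\delta(1-\varepsilon)+\omega_*/2$. Hence $\psi\le1$, and $Q=(1-\psi)\Pi/\pi$ fits the data. It remains to check the marginal constraints.

- For $Z_0$, both conditional means of $\psi$ equal $\delta$.
- For $Z_i$ with $i\ge1$, the mean given $Z_i=0$ is $\mathbb E[\chi\xi_i]\in[\tau_i,\delta]$. The overall mean is $\delta$ and $\varepsilon\le1/2$. The mean given $Z_i=1$ therefore lies in $[\delta,2\delta-\tau_i]\subseteq[\delta,\delta^+(\Gamma_i)]$.
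- For $V$, the two means are $\varepsilon\delta$ and $\varepsilon\delta+\delta(1-\varepsilon)/(1-\theta_*)$. Both lie in $[\varepsilon\delta,2\delta]$, which is contained in $[\delta^-(\Gamma_Y),\delta^+(\Gamma_Y)]$ because $\delta<1/4$ and $\Gamma_Y=2/\varepsilon\ge8$.

This is a certificate with $\theta=\theta_*$, which proves the claim and the theorem. ∎
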